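# A Word Equation with Fractional Growth: Limits on Solved Forms and Implied Length Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the word equation $XXYYZbbZaa=WW$, which has four variables, each occurring twice, and two constants. We prove three theorems about it. First, its solutions are determined by their lengths, and the number of solutions with $|W|\le N$ is $N^{\beta+o(1)}$ for a constant $\beta$ with $2<\beta<3$. Second, every Boolean combination of linear inequalities, divisibility tests and coprimality tests implied by the equation admits $\Omega(N^3)$ length vectors, while every Presburger-definable set of its length vectors has $O(N^2)$ elements. Third, the equation has no solved form even if all regular systems of word equations, such as $XabY=YbaX$, are accepted as solved, and are combined by finite unions and finitely many non-erasing substitutions.

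## 1 Introduction

Satisfiability of word equations is decidable [17], but it becomes undecidable when length constraints are added [9, 18]. A procedure for the combined problem must therefore use special structure in the equations, or approximate them.

Ganesh, Minnes, Solar-Lezama and Rinard [11] gave such a procedure for equations with a *solved form*, an explicit parametric description of all solutions. They replace the equation by the linear length constraints that its solved form implies. Their example of an equation without a solved form is $XabY=YbaX$.

That example is a mild obstacle. Its length vectors are those with $\gcd(|X|+2,|Y|+2)=1$. So linear constraints overcount them only by a constant factor, and one coprimality test describes them exactly. One may hope that a modest extension of the method would handle every equation, at least approximately.

**Problem Statement:** We consider three questions.

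- If the number of solutions of a word equation grows polynomially, must the degree be an integer?
- Can implied length constraints, with divisibility and coprimality tests allowed, always describe the length vectors up to a constant factor?
- Does every equation acquire a solved form once equations like $XabY=YbaX$ are admitted as building blocks?

One equation answers all three negatively:
$$XX\,YY\,Zbb\,Zaa=WW. \tag{E}$$

### Summary of Contributions

1. We determine all solutions of (E). There are $N^{\beta+o(1)}$ of them with $|W|\le N$, where $2<\beta<3$. To our knowledge, this is the first word equation shown to have a non-integer growth exponent. (Section 3)

2. Every implied Boolean combination of linear inequalities, divisibility tests and coprimality tests overcounts the length vectors by a power of $N$. Every finite family of solved forms consisting of solutions undercounts them by a power of $N$. (Section 4)

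3. The solution set of (E) is not a finite union of *layered solved forms*. These are non-erasing compositions of solution sets of regular systems, with any number of variables. (Section 5)

Section 2 fixes definitions, and Section 6 discusses earlier work.

## 2 Preliminaries

### 2.1 Definitions

Fix a finite alphabet $\Sigma$ containing distinct letters $a$ and $b$. Variables range over $\Sigma^*$. We write $|u|$ for the length of a word $u$, and $|u|_a$ for its number of $a$'s. A *square* is a word of the form $uu$. Every cyclic rotation of a square is a square.

The *profile* of a solution of (E) is
$$(x,y,z)=(|X|,\,|Y|,\,|Z|+2).$$
The *size* $|v|$ of a nonnegative vector $v$ is the sum of its entries. The size of a profile equals $|W|$.

### 2.2 Solved Forms

A *solved form* in the sense of [11] assigns to each variable a concatenation of constants, powers of constants, and unfixed parts. Exponents are linear in integer parameters, and unfixed parts range over all words. The length vectors of a solved form are definable in Presburger arithmetic.

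### 2.3 The Subtraction Procedure

Start from a triple of positive integers. While all entries are positive and some entry is at least the sum of the other two, subtract that sum from it. At most one entry qualifies, so the run is deterministic.

Let $L$ be the set of positive triples $(x,y,z)$ with $z\ge2$ whose run ends in
$$(1,1,1),\qquad (k,1,0),\qquad\text{or}\qquad (k,0,1),\qquad\text{where } k\ge1 .$$

For $i=1,2,3$, let $M_i$ be the matrix that adds the other two entries to entry $i$. Let $\Gamma$ be the monoid they generate, and put $\mathbf 1=(1,1,1)$. The run from $M_{i_1}\cdots M_{i_k}\mathbf 1$ undoes the factors one at a time. Hence $\Gamma$ is free, and $\gamma\mapsto\gamma\mathbf 1$ is injective.

### 2.4 Examples

**Example 1.** Taking $X=baab$, $Y=a$ and $Z=\epsilon$ solves (E) with $W=baabbaa$. The run from its profile is $(4,1,2)\to(1,1,2)\to(1,1,0)$.

**Example 2.** Taking $X=b$, $Y=ba$ and $Z=ab$ solves (E) with $W=bbbabaa$. The run is $(1,2,4)\to(1,2,1)\to(1,0,1)$.

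## 3 The Growth Theorem

### 3.1 Proof Idea

The left side of (E) consists of three pairs of words of equal length. If one pair is long enough compared with the other two, it can be shortened while the whole word remains a square. On profiles, this is a step of the subtraction procedure.

If no pair dominates, counting the letter $a$ in three windows almost always gives a contradiction. The profiles are therefore essentially orbits of $\Gamma$, and it remains to estimate the growth of $\Gamma$.

### 3.2 The Solutions

**Lemma 1.** Let $|P|=|Q|$ and $|R|=2s$. There is at most one word $u$ of length $s$ such that $uP\,uQ\,R$ is a square. There is one if and only if $PQR$ is a square.

*Proof.* The two halves of $uPuQR$ are $uPu$ and $QR$. They are equal exactly when $PQR=(Pu)^2$. If $PQR$ is a square, its first half is $Pu$ for a unique $u$ of length $s$. ∎

**Lemma 2.** Let $(x,y,z)$ be the profile of a solution of (E). If an integer $t$ satisfies
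$$\max(0,\;x-z,\;y-z)\le t\le\min(x,\;y,\;x+y-z),$$
then $t=y-1$.

*Proof.* By (E), we have $|W|_a=|X|_a+|Y|_a+|Z|_a+1$. Number the positions of $WWW\cdots$ from $0$. Starting at $t$, take three consecutive windows of lengths $x$, $z$ and $y$. Together they contain $|W|_a$ letters $a$.

The first window lies inside $XX$, so it contains $|X|_a$ of them. The third starts at $t+x+z\in[2x,2x+y]$, so it lies inside $YY$ and contains $|Y|_a$. The second therefore contains $|Z|_a+1$.

Shift the second window by $|W|$. It now starts at $2x+2y+o$, where $o=t+z-y\in[0,z]$. It consists of the last $z-o$ letters of $Zbb$ and the first $o$ letters of $Zaa$. So it contains $|Z|_a+\max(0,o-z+2)$ letters $a$. Hence $o=z-1$, that is, $t=y-1$. ∎

**Lemma 3.** Equation (E) has exactly one solution for each profile in $L$, and no other solutions.

*Proof.* For $x,y\ge0$ and $z\ge2$, let $c(x,y,z)$ count the solutions with that profile. Rotate the left side of (E) and apply Lemma 1. This shows that subtracting from one entry the sum of the other two preserves $c$, provided that $x,y\ge0$ and $z\ge2$ still hold.

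Clearly $c(0,0,z)=0$. So it suffices to compute $c$ when
$$x+y>0,\qquad x<y+z,\qquad y<x+z,\qquad z\le x+y+1 .$$

*Case 1: $z\le x+y$.* Then $x,y\ge1$. The upper bound in Lemma 2 minus the lower bound equals
$$\min(x,\ y,\ z,\ y+z-x,\ x+z-y,\ x+y-z).$$
The first five terms are positive and the last is nonnegative. By Lemma 2, a solution can exist only if $z=x+y$. Then $t=0$ is admissible, so $y=1$.

For the profile $(k,1,k+1)$, the equation says $XXYY=ZbbZaa$. This forces $Y=a$ and $X=Zb=bZ$, so $X=b^k$. Thus $c(k,1,k+1)=1$.

*Case 2: $z=x+y+1$.* The first half of the left side is $XXYY$ followed by the first letter of $Zbb$. The second half ends in $a$. Hence $Z=aZ_1$, and (E) becomes
$$XXYY=Z_1\,bba\,Z_1\,a .$$
If $y\ge1$, then $Y=Va$, and this says that
$$XX\,VaVb\,ba \tag{1}$$
is the square of $Z_1bba$. Conversely, if (1) is a square, then its halves end in $bba$. Indeed, the only instance of (1) with halves shorter than three letters is the non-square $abba$.

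For $x\ge0$ and $y\ge1$, let $d(x,y)$ count the pairs $X,V$ with $|X|=x$ and $|V|=y-1$ for which (1) is a square. We have shown that $c(x,y,x+y+1)=d(x,y)$. The same argument gives $c(x,0,x+1)=d(0,x)$.

By Lemma 1, $d$ is preserved when we subtract $y+1$ from $x$, or $x+1$ from $y$, within its domain. This leaves two possibilities.

- *$y=x+1$.* After a rotation, the condition is $VaVb=baXX$. It fails for $x=0$. For $x\ge1$ it forces $X=X_1b$, $V=bX_1$ and $X_1a=aX_1$. Hence $d(x,x+1)=1$.
- *$y=x$.* For $x=1$, the only solution is $X=b$. For $x\ge2$, comparing halves gives $V=aV_1$ and $XX=V_1aa\,V_1bb$, which is impossible.

In particular $d(0,y)=0$ for all $y$. So $c(x,y,z)=0$ whenever $x=0$ or $y=0$.

Now follow the run from a positive triple with $z\ge2$. If it ends while $z\ge2$, then $c=0$. If a step takes $z$ to $0$, Case 1 gives $c=1$ when the run ends in $(k,1,0)$, and $c=0$ otherwise. If a step takes $z$ to $1$, Case 2 gives $c=1$ when the run ends in $(1,1,1)$ or $(k,0,1)$, and $c=0$ otherwise. ∎

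### 3.3 Counting

Let $\|\gamma\|=|\gamma\mathbf 1|$ be the sum of the entries of $\gamma$. This norm is submultiplicative. Let $F(N)$ count the $\gamma\in\Gamma$ with $\|\gamma\|\le N$. The next lemma is known from Baragar's work [5, 6], and we include a short proof.

**Lemma 4.** The limit $\beta=\lim_{N\to\infty}\log F(N)/\log N$ exists, and $2<\beta<3$.

*Proof.* Define $\beta$ first as the limit superior. It is the abscissa of convergence of $\sum_\gamma\|\gamma\|^{-s}$.

*The limit exists.* After $M_i$ is applied to a positive vector, entry $i$ exceeds half the size. Applying a different generator next multiplies the size by at least $3/2$. So an element of norm at most $N$ has $O(\log N)$ maximal blocks of equal generators.

The elements $M_1\gamma M_2$ with $\|\gamma\|\le N$ have norm at most $25N$. At least $F(N)/O(\log N)$ of them have the same number of blocks. Products of $k$ such elements are pairwise distinct, so
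$$F\big((25N)^k\big)\ge\big(F(N)/O(\log N)\big)^k .$$
Let $k\to\infty$, and then let $N\to\infty$ along a sequence attaining the limit superior. This shows that the limit inferior is at least $\beta$.

*Lower bound.* The monoid generated by $M_1$ and $M_2$ sends $\mathbf 1$ to all triples $(2p-1,2q-1,1)$ with $p,q$ positive and coprime. The sum of $(p+q)^{-2}$ over these pairs diverges. So there are a finite subset $S$ of this monoid and an $s>2$ with
$$\sum_{\gamma\in S}\|M_3\gamma\|^{-s}>1.$$
Products of elements of $M_3S$ are pairwise distinct. By submultiplicativity, the series over $\Gamma$ diverges at $s$. Hence $\beta>2$.

*Upper bound.* Call $\gamma\mathbf 1$ a *corner* if $\gamma$ is a generator or its two leftmost generators differ. For a corner, let $c$ be the entry changed last, let $p,q$ be the other two, and put $d=p+q$ and $c_k=c+kd$.

Repeat the last generator $k\ge0$ times and then apply a different one. This gives the *successors* of the corner, whose entries are $(p,c_k,c_{k+1})$ or $(q,c_k,c_{k+1})$ in some order. By induction, every corner satisfies $c/2\le d\le c$.

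Give a corner the value $h=c^{1-s}/d$. By convexity,
$$\frac1{c_k+p}+\frac1{c_k+q}\le\frac1{c_k}+\frac1{c_{k+1}} .$$
So the successors have total value at most $\rho h$, where
$$\rho=d\,c^{s-1}\sum_{k\ge0}c_{k+1}^{1-s}\Big(\frac1{c_k}+\frac1{c_{k+1}}\Big).$$
This is a continuous function of $(s,d/c)$ on $[5/2,3]\times[1/2,1]$. At $s=3$, comparison with a telescoping sum gives
$$\rho=c^2\sum_{k\ge0}\frac{c_k}{c_{k+1}}\Big(\frac1{c_k^2}-\frac1{c_{k+1}^2}\Big)<1 .$$
By compactness, there are $s\in[5/2,3)$ and $\rho_0<1$ with $\rho\le\rho_0$ at every corner. The values of all corners then have a finite sum.

Every vector $\gamma\mathbf 1\ne\mathbf 1$ arises from a corner by repeating its last generator, and $\sum_k c_k^{-s}=O(h)$. So the series over $\Gamma$ converges at $s$, and $\beta<3$. ∎

### 3.4 The Growth Theorem

**Theorem 1.** The solutions of (E) are determined by their lengths. The number with $|W|\le N$ is $N^{\beta+o(1)}$, where $2<\beta<3$.

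*Proof.* By Lemma 3, we must count the elements of $L$ of size at most $N$. The vectors $\gamma(1,1,3)$ are distinct elements of $L$, of size at most $3\|\gamma\|$. So the count is at least $F(N/3)$.

A vector whose run ends in $(k,1,0)$ has the form $\gamma(k,1,k+1)$. Map it to $\gamma M_3M_1^{k-1}$. This map is injective. Since $M_3M_1^{k-1}\mathbf 1=(2k-1,1,2k+1)$, the norm of the image is at most twice the size of the vector. Runs ending in $(k,0,1)$ are symmetric.

So the count is at most $F(N)+2F(2N)$. Now apply Lemma 4. ∎

Baragar's estimates give $2.430<\beta<2.477$ [6]. Our proofs do not use them.

## 4 Implied Length Constraints

### 4.1 Definitions and Proof Idea

An *arithmetic constraint* is a Boolean combination of atoms
$$f\ge0,\qquad f\mid g,\qquad \gcd(f,g)=1,$$
where $f$ and $g$ are affine functions of $x,y,z$ with integer coefficients. By quantifier elimination, every Presburger formula in $x,y,z$ is equivalent to such a constraint. A constraint is *implied* by (E) if it holds on all of $L$.

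The idea is that $L$ accumulates in a direction lying on no rational plane. Near that direction, an arithmetic constraint can exclude vectors only through their residues.

Let $A=M_1M_2M_3$. This is the cube of the map $(x,y,z)\mapsto(x+y+z,x,y)$. Its eigenvalues are therefore $\tau^3,\alpha^3,\bar\alpha^3$, where $\tau,\alpha,\bar\alpha$ are the roots of the irreducible polynomial $t^3-t^2-t-1$ and $\tau>1>|\alpha|$.

Let $\xi$ be the multiple of $(\tau^2,\tau,1)$ of size one. It is the leading eigenvector of $A$, and its entries are linearly independent over $\mathbb Q$. The vectors
$$v_n=A^n(1,1,3)$$
lie in $L$, and $v_n/|v_n|\to\xi$.

### 4.2 The Approximation Theorem

**Theorem 2.**

(a) Every arithmetic constraint implied by (E) holds for $\Omega(N^3)$ positive triples of size at most $N$.

(b) Every Presburger-definable subset of $L$ has $O(N^2)$ elements of size at most $N$. In particular, finitely many solved forms whose instances all solve (E) cover only $O(N^2)$ solutions with $|W|\le N$.

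*Proof.* (a) A *region* consists of all sufficiently large integer vectors in a narrow open cone around $\xi$. On a small enough region, each nonconstant affine function in the constraint has constant sign and magnitude $\Theta(|v|)$. So inequalities have constant truth values.

If $f$ is nonconstant, then $g/f$ is bounded on the region. Thus $f\mid g$ is a finite disjunction of linear equations, and has a constant truth value on a smaller region. If $f$ is constant, then $f\mid g$ is a congruence or an equation.

If the linear parts of $f$ and $g$ are dependent, Euclid's algorithm makes one of the two functions constant without changing their gcd. Then $\gcd(f,g)=1$ also reduces to congruences or equations.

So on some region only two kinds of atoms remain: congruences modulo a fixed $m$, and $\ell$ coprimality atoms with independent linear parts. For every fixed $q$, each residue class modulo $q$ has $(\kappa+o(1))(N/q)^3$ points of size at most $N$ in the region. Here $\kappa>0$ does not depend on $q$.

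Fix a vector $v_n$ in the region. Choose an integer $B>\ell/\kappa$ such that the linear parts in each coprimality atom stay independent modulo every prime $p>B$. Let $q$ be a multiple of $m$, of all primes up to $B$, and of the $\ell$ gcds evaluated at $v_n$.

Consider vectors $v\equiv v_n\pmod q$ in the region. The congruences keep their truth values, and coprimality atoms false at $v_n$ stay false. An atom true at $v_n$ can fail only because of a prime $p\nmid q$ with $B<p=O(N)$.

For each such $p$, fixing a suitable coordinate determines the other two modulo $p$. So the atom fails on at most
$$\sum_p\Big(\frac Nq+1\Big)\Big(\frac N{pq}+1\Big)^2\le\frac1B\Big(\frac Nq\Big)^3+o(N^3)$$
vectors of size at most $N$. Since $\ell/B<\kappa$, there remain $\Omega(N^3)$ vectors on which every atom has the same truth value as at $v_n$. They satisfy the constraint.

(b) A Presburger-definable set is a finite union of linear sets. Each of these either lies in a plane or has $\Omega(N^3)$ elements of size at most $N$. Theorem 1 excludes the latter. The claim about solved forms follows because profiles determine solutions. ∎

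## 5 Layered Solved Forms

### 5.1 Definition

A finite system of word equations is *regular* if each variable occurs at most once among its left sides and at most once among its right sides.

A *layered solved form* has finite alphabets
$$\Sigma_0=\{X,Y,Z,W\},\quad \Sigma_1,\quad \dots,\quad \Sigma_d=\Sigma .$$
Layer $i$, for $1\le i\le d$, consists of:

- a regular system $Q_i$ with constants in $\Sigma_i$;
- for each $c\in\Sigma_{i-1}$, a word $t_c$ over $\Sigma_i$ and the variables of $Q_i$, which must be nonempty if $i>1$.

A solution $g$ of $Q_i$ with values in $\Sigma_i^+$ defines a substitution $c\mapsto g(t_c)$. An *instance* of the form is obtained by choosing one such substitution in every layer and composing them.

**Example 3.** The equation $V=V$ provides a nonempty unfixed part, and $Vc=cV$ provides the positive powers of $c$. Later layers replace $c$ by further words, so we obtain powers of unfixed parts and arbitrarily nested powers with independent exponents. The equations $XabY=YbaX$ and $XZ=ZY$ are regular, so they may be used in any layer.

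### 5.2 Proof Idea

In a long solution of a regular system, some factors can be stretched almost freely. If one layered form contained infinitely many of the solutions with profile $v_n$, stretching would produce profiles along a ray starting at $\xi$ and having rational direction. Every such ray enters an open cone that contains at most one element of $L$.

### 5.3 Cones with at Most One Profile

Let $H$ be the open cone of real triples satisfying the three strict triangle inequalities.

**Lemma 5.** Each cone $A^jH$, for $j\ge0$, contains at most one element of $L$. For every nonzero rational vector $r$, there are $t>0$ and $j\ge0$ with $\xi+tr\in A^jH$.

*Proof.* The run from an integer vector $v\in A^jH$ ends at the positive vector $A^{-j}v$. If $v\in L$, that vector must be $\mathbf 1$.

Let $\Pi$ be the real invariant plane of $A$ belonging to $\alpha^3$ and $\bar\alpha^3$. No positive power of $\alpha$ is real. Otherwise, a Galois automorphism sending $\alpha$ to $\tau$ would turn $\alpha^k=\bar\alpha^k$ into an equality between numbers of different modulus. So in suitable coordinates, $A^{-1}$ acts on $\Pi$ as an expansion composed with an irrational rotation.

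Write $r=r_0\xi+r'$ and $\mathbf 1=h_0\xi+h'$, with $r',h'\in\Pi$. Both $r'$ and $h'$ are nonzero, since $\xi$ is parallel to no rational vector. Also $h_0>0$, since the leading left eigenvector of $A$ is positive.

Choose $j\to\infty$ so that the direction of $A^{-j}r'$ tends to that of $h'$. Then choose $t_j>0$ so that $t_j\tau^{3j}A^{-j}r'\to h'/h_0$. Necessarily $t_j\to0$, and hence
$$\tau^{3j}A^{-j}(\xi+t_jr)=(1+t_jr_0)\,\xi+t_j\tau^{3j}A^{-j}r'\longrightarrow\mathbf 1/h_0\in H .$$
Since $H$ is open, the claim follows. ∎

### 5.4 Stretching Solutions

A *permutation equation* is a single equation in which each variable occurs exactly once on each side. In this subsection, values may be empty.

Give each letter a positive integer weight, and let $w(u)$ be the total weight of a word $u$. Call an equation *$\omega$-light* if its constants have total weight at most $\omega$, and some letter of the alphabet has weight at most $\omega$.

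Suppose that, up to exchanging sides, the equation is $VU=sPVP'$. Here $V$ is a variable, and $s$ is another variable or a nonempty constant word. A *move* substitutes $sV$ for $V$ and cancels $s$, giving
$$VU=PsVP'.$$
Every solution of the new equation yields a solution of the old one. Moreover, the new equation is solvable whenever the old one is: give $V$ the old value of $PV$.

**Lemma 6.** For each $m$ there is a constant $C_m$ such that every solvable $\omega$-light permutation equation with $m$ variables has a solution whose values weigh at most $C_m\omega$.

*Proof.* We use induction on $m$, with $C_0=1$. Fix a solution. Cancel the common constant prefix, so that some side begins with a variable. Regard each maximal constant factor as one symbol. There are at most $4m+2$ symbols.

Suppose that all variables weigh more than $\omega$ and that the two first symbols differ. Then one of these symbols is a variable whose value has the value of the other as a prefix. Perform that move and shorten the solution accordingly.

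This process terminates. We reach an equation with a solution in which some variable weighs at most $\omega$. (If both sides begin with the same variable, give it the empty value.) Substituting this value leaves a $3\omega$-light equation with $m-1$ variables. So the equation reached has a solution whose values weigh at most $3C_{m-1}\omega$.

Moves only rearrange symbols, so this equation can be reached in at most $(4m+2)!$ moves. Carry its solution back along such a path. Each move at most doubles the bound on the weights. ∎

**Lemma 7.** For each $\eta\in\mathbb N^m$ there is a constant $C$ with the following property. Every solvable $\omega$-light permutation equation in $V_1,\dots,V_m$ has, for every real $\lambda\ge0$, a solution with
$$|w(V_i)-\lambda\eta_i|\le C\omega\qquad(1\le i\le m).$$

*Proof.* We use induction on $\sum_i\eta_i$. Replace the variables with $\eta_i=0$ by their values in a solution from Lemma 6. This multiplies $\omega$ by a bounded factor. If no variable remains, we are done.

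Otherwise, cancel the common constant prefix. Up to exchanging sides, the equation reads $V_iU=pV_jU'$ with $p$ constant.

If $i=j$, apply the induction hypothesis with $\eta_i$ replaced by $0$. Prefixing the value of $V_i$ by any power of $p$ preserves the equation. If $p$ is empty, use powers of a letter of weight at most $\omega$ instead. A suitable power gives the required weight.

If $i\ne j$, perform the move with $s=p$, unless $p$ is empty. The sides now begin with $V_i$ and $V_j$, and by symmetry we may assume $\eta_i\ge\eta_j$. Perform the move that substitutes $V_jV_i$ for $V_i$. The resulting equation is solvable. Apply the induction hypothesis with $\eta_i$ replaced by $\eta_i-\eta_j$, and carry the solution back. ∎

### 5.5 The Solved Form Theorem

**Theorem 3.** Suppose that every instance of a layered solved form solves (E). Then only finitely many of the solutions with profiles $v_0,v_1,\dots$ are instances of it. Consequently, the solution set of (E) is not a finite union of layered solved forms.

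*Proof.* Suppose that infinitely many are instances. For each of them, fix the substitutions in all layers, and put $N=|v_n|$. The weight of a letter in $\Sigma_i$ is the length of its final image in $\Sigma^*$.

Call a quantity *small* if it is $o(N)$, and *large* if it is $\Omega(N)$. We pass to subsequences freely, so that each quantity considered is one or the other. A letter or set of positions is small or large according to its weight. "Bounded" means bounded independently of $n$.

*Choosing a layer.* Let $S_i$ be the image of $XYZ$ under the first $i$ layers. It has weight $N-2$, so large letters occur in it boundedly often. Let $\mu_i$ be the total weight of the occurrences of small letters in $S_i$. Then $\mu_0$ is small and $\mu_d$ is large. Choose $i$ with $\mu_{i-1}$ small and $\mu_i$ large, and let $g$ be the chosen solution of $Q_i$.

Apart from a part of small weight, $S_i$ consists of boundedly many words $g(t_c)$. Cut these at the boundaries of the symbols of $t_c$ and around large letters. Some piece $J$ is large and consists of small letters. It is a factor of the value of a variable $V$ that contributes to $S_i$. Exchanging left and right sides if necessary, assume that $V$ occurs on a left side of $Q_i$.

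*Following positions.* Under $g$, each equation of $Q_i$ spells one word. Regard $J$ as an interval of positions inside the left occurrence of $V$.

For every variable occurring twice, let $T$ send each position of its left occurrence to the corresponding position of its right occurrence. Then $T$ is an injective partial map that preserves letters.

Call a position *special* if it is adjacent to an end of $J$, or to a boundary of a symbol on either side of its equation. There are boundedly many special positions. Along a $T$-path that avoids them, the two neighbouring positions move in parallel with the path.

Let $J_0$ be the set of positions of $J$ whose forward paths never return to $J$. We claim that there are large intervals $I_1,\dots,I_m\subseteq J$, with $m\ge1$ fixed, that have the following property.

> For every positive rational vector $\eta$, we can replace each $I_l$, together with certain disjoint copies of it, by a word of weight $\eta_lN+o(N)$, and obtain another solution of $Q_i$.

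*Case 1: $J_0$ is large.* The full $T$-orbits of the positions in $J_0$ are pairwise distinct finite paths. Only boundedly many of them contain a special position. Call the other positions of $J_0$ *good*.

A neighbour of a good position also lies in $J_0$ and has a parallel orbit. Hence the good positions form boundedly many intervals, and one of them, $I_1$, is large.

The orbit of $I_1$ is a sequence of disjoint copies of one word. It avoids constants, since their positions are special. So it begins in a variable occurring only on a right side, and ends in a variable occurring only on a left side. Replacing all these copies by the same arbitrary word preserves $Q_i$. A power of a small letter gives any required weight, up to $o(N)$.

*Case 2: $J_0$ is small.* For $j\in J\setminus J_0$, consider the path from $j$ to its first return to $J$, including both ends. By injectivity, each position lies on at most two such paths. So only boundedly many of them contain a special position. Call the starting points of the others *good*.

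A neighbour of a good position returns along a parallel path. Hence the good positions form boundedly many intervals, each of which returns to $J$ in one piece. They cover $J$ apart from a small set. Let $I_1,\dots,I_m$ be the large intervals among them, and let $k_l$ be the return time of $I_l$.

Form a permutation equation from two copies of the word $J$. On the left, replace each $I_l$ by a new variable $V_l$. On the right, replace each $T^{k_l}(I_l)$ by $V_l$. This equation is solvable and $o(N)$-light. After clearing denominators in $\eta$, Lemma 7 gives a solution with $w(V_l)=\eta_lN+o(N)$.

On the left sides of $Q_i$, put the new value of $V_l$ in place of $T^k(I_l)$ for $0\le k<k_l$. On the right sides, do so for $1\le k\le k_l$. The two occurrences of each variable receive the same value. Outside $J$, the two sides change identically. Inside $J$, they become the two sides of the permutation equation. This proves the claim.

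*The contradiction.* Keep all other layers fixed. For large $n$ the new words are nonempty, so we obtain an instance of the form, and hence a solution of (E). Its profile is
$$v_n+\sum_{l=1}^m\big(\eta_lN-w(I_l)+o(N)\big)\,r_l ,$$
where $r_l\in\mathbb N^3$ counts the replaced copies of $I_l$ in the images of $X$, $Y$ and $Z$.

We have $r_l\ne0$, because $V$ contributes to $S_i$. Also $w(I_l)\,|r_l|\le N$, so $r_l$ is bounded. Pass to a subsequence on which each $r_l$ is constant and $w(I_l)/N\to\eta_l^*>0$. Divided by $N$, the new profiles converge to
$$\xi+\sum_l(\eta_l-\eta^*_l)\,r_l .$$

By Lemma 5, $\xi+tr_1\in A^jH$ for some $t>0$ and $j\ge0$. Choose $\eta$ close enough to $(\eta_1^*+t,\eta_2^*,\dots,\eta_m^*)$ that the limit lies in this open cone. Then $A^jH$ contains infinitely many elements of $L$, contradicting Lemma 5. ∎

In Theorem 3, regular systems cannot be replaced by systems with at most two occurrences of each variable, since (E) is itself such a system.

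## 6 Related Work

Hmelevskii [12] showed that some word equations have no finite parametrization by nested powers. Abdulrab, Goralčík and Makanin [1] proposed richer parametrizations based on paths in graphs of equations. The example used in [11], $XabY=YbaX$, is regular, so Theorem 3 admits it as a building block. Ilie and Plandowski [13] classified the counting functions of languages expressed by two-variable equations. We do not know whether a non-integer exponent can occur with three variables.

Lin and Majumdar [14] showed that the length vectors of a word equation need not be Presburger-definable. Their example is described exactly by linear conditions, congruences and one coprimality test. Theorem 2(a) shows that no such description approximates (E) within a constant factor.

The closest recent work concerns undecidability with length constraints. Gambhir's proof [9] uses Nielsen transformations of $AABC=CDDB$, which, like (E), repeats variables on one side. Mansutti and Starchak [18], who also credit an announcement by Li, encode a ternary Euclidean algorithm by equations *together with length constraints*. The steps of their algorithm correspond to our subtraction steps under $(x,y,z)\mapsto(y+z,x+z,x+y)$. Lemma 3 obtains these dynamics from one equation with no side conditions. Our theorems concern growth and representation, and do not depend on undecidability.

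The subtraction procedure comes from Arnoux and Rauzy [2], and its limit set is the Rauzy gasket [3]. The pairing of positions in (E) is a discrete version of the circle exchange of [2, 4], and Lemma 1 is a word version of its induction step. The constant $\beta$ is Baragar's exponent for the Markoff–Hurwitz equation in four variables [5, 6], for which Gamburd, Magee and Ronan [10] proved an asymptotic formula. Magee [16] found the same exponent when counting one-sided geodesics. The argument for $\beta>2$ is the standard critical exponent gap argument, as in [7].

The moves in Section 5.4 are Nielsen transformations [15], and correspond to Rauzy induction [19]. Their reversibility for regular equations is used by Day and Manea [8].
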